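# Tiered Pricing of Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic menus of token budgets when the value of each task is an arbitrary, privately known, increasing concave function of model performance. Buyer types then have no scalar summary and violate single crossing. Suppose that the provider grants a free allowance and that buyer size is Pareto distributed, independently of task composition. For every distribution of task compositions with finite mean value, some optimal tariff is either linear or a *geometric ladder*: tiers of sizes $1,\lambda,\lambda^2,\dots$, with the same pattern of marginal prices on every step. When linear pricing is not optimal, neither is any menu of two-part tariffs. We give sufficient conditions for each case. In a market where some buyers have linear values and the others have capped values, we derive the ladder explicitly as a menu of allowances with a common overage rate. For these two kinds of buyers we also dispense with the Pareto assumption. Every optimal menu reduces to finitely many plans with overage charges, provided that caps have a density bounded below, capped buyers share a sufficiently high marginal value, and marginal cost has bounded slope.

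## 1 Introduction

Subscriptions to large language models come in a few sizes, each several times larger than the last. GitHub Copilot's individual plans include 50, 300, and 1,500 premium requests per month, and subscribers pay a fixed rate for additional requests. Why would a provider that can meter every token sell so few plans, and why would it space them in this way?

Bergemann, Bonatti, and Smolin (2025, henceforth BBS) provide the benchmark theory. When all tasks share one homogeneous gain function, a buyer's profile of task values reduces to a number, and the problem becomes that of Mussa and Rosen (1978). Under a monotone hazard rate, the optimal menu is a continuum of budgets and can be implemented by two-part tariffs. BBS leave open how the optimal mechanism changes when the gain function varies across tasks and the scalar type no longer exists.

We take up this question by letting each task have its own concave value of performance. Tasks may differ in returns to scale, and some may saturate. A buyer's type is then an entire concave function. We show that tiers can be exactly optimal in this setting, with rational buyers and no cost of complexity. Throughout, as in BBS, the provider offers a deterministic menu of token budgets. The analysis has three parts.

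First, we find a substitute for single crossing (Section 3). Call a quality an *anchor* if the tariff touches its convex envelope there. Anchors separate the choices of all concave types at once, so that profit can be accounted for one stretch of the tariff at a time.

Second, we characterize optimal tariffs when there is a free allowance and size is Pareto distributed independently of task composition (Section 4). Some optimal tariff is linear or a geometric ladder (Proposition 1). The distribution of task compositions needs only a finite mean value, and may be infinite-dimensional. Both cases occur. An arbitrarily small share of buyers with valuable but capped tasks makes a ladder strictly better than linear pricing, and we reduce that ladder to an explicit program in two variables (Proposition 2). With smooth power technologies, linear pricing survives moderate differences in returns to scale and can fail under large ones (Propositions 3 and 4).

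Third, we drop the Pareto assumption in a market that consists of BBS buyers and capped buyers (Section 5). Under the conditions of Assumption 2, every optimal menu reduces to finitely many three-part tariffs, with an explicit bound on their number (Proposition 5). The continuum of plans thus disappears when an arbitrarily small mass of capped buyers enters.

One force drives these results. A buyer with flexible needs adjusts his usage to a tier. A buyer with rigid needs falls between tiers, and pays for overage or for tokens he does not use. Tiers let the provider charge different markups to buyers of similar size.

**Related Literature.** Armstrong (1996) and Rochet and Choné (1998) show how multidimensional types change screening. The demand-profile method of Goldman, Leland, and Sibley (1984) and Wilson (1993) prices each unit separately, and can fail when buyers jump between distant quantities. We use it at anchors and treat the stretches between anchors as indivisible. Araujo, Parra, and Vieira (2026) study jumps and bunching without single crossing for scalar types. Also for scalar types, Bergemann, Heumann, and Morris (2023) connect constant markups to Pareto distributions, and Bergemann, Cai, Wu, and Zabarnyi (2026) bound the loss from two-part tariffs.

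The closest economic idea is in the taxation literature. Jacquet and Lehmann (2021) derive first-order conditions under heterogeneous elasticities. Sturm Becko and Sztutman show that a smooth schedule can fail second-order conditions when elasticities vary enough within an income level. Our Proposition 3 is a test in that spirit, although its gain comes from buyers who jump. Propositions 1, 2, and 5 go beyond local tests and describe global optima.

Finite menus arise in Bergemann, Heumann, and Morris (2022) when the seller controls buyers' information. Proposition 5 shares their comparison between a second-order gain and a third-order loss from pooling, but the gain has a different source. Three-part tariffs have been explained by overconfidence (Grubb, 2009) and by non-contractible usage from which the seller benefits (Corrao, Flynn, and Sastry, 2023). Bagh and Bhargava (2013) and Fibich, Klein, Koenigsberg, and Muller (2017) study them as a given format. Here the format, the discreteness of the plans, and their spacing are all derived.

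## 2 Model

### 2.1 Task Environment

The technology is that of BBS with homogeneous fine-tuning. A buyer has tasks $i\in[0,1]$. With inference tokens $x_i\in\mathbb R^J_+$ and fine-tuning tokens $z\in\mathbb R^K_+$, performance on task $i$ is
$$g(x_i,z)=\Psi(x_i)\Phi(z).$$
The functions $\Psi$ and $\Phi$ are continuous, nonnegative, increasing, concave, and not identically zero. They are homogeneous of degrees $\sigma\in(0,1)$ and $\hat\sigma\in[0,1-\sigma)$. Each token class has a constant, strictly positive marginal cost.

The buyer's gross payoff is
$$\int_0^1 h_i\big(g(x_i,z)\big)\,di .$$
Each $h_i$ is continuous, increasing, and concave, with $h_i(0)=0$. The profile $h=(h_i)$ is measurable, satisfies $\sup_i h_i(1)<\infty$, and is private information. Utility is quasilinear.

BBS study $h_i(g)=w_ig$, and we call such buyers *standard*. The case $h_i(g)=w_ig^{\gamma_i}$ gives each task its own returns to scale. The case $h_i(g)=w\min\{g,k\}$ describes tasks that are finished once performance reaches $k$, and we call such buyers *capped*.

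**Lemma 1 (Indirect Utility).** *The value of token budgets $(X,Z)$ to type $h$ is $v_h(Q)$, where $Q=\Psi(X)\Phi(Z)$. The function $v_h$ is continuous, increasing, and concave, with $v_h(0)=0$, and every such function arises. In suitable units, the least cost of quality $Q$ is $C(Q)=Q^\beta$, where $\beta=1/(\sigma+\hat\sigma)>1$.*

Tokens therefore still aggregate, but types do not. We identify a buyer with his function $v$ and denote the population measure by $\mathcal M$.

### 2.2 Mechanism Design

Every buyer receives a free allowance of quality $Q_0\ge0$, whose cost is sunk. The provider offers a menu of token budgets with qualities $Q\ge Q_0$, at incremental cost $c(Q)\triangleq C(Q)-C(Q_0)$. Ties are broken in the provider's favor.

A *tariff* is an increasing, lower semicontinuous function $T:[Q_0,\infty)\to[0,\infty]$ with $T(Q_0)=0$ and $T\ge\eta c$ for some $\eta>0$. It is *loss-free* if $T\ge c$. We denote its profit by $\Pi(T)$. We assume that
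$$\int\sup\{v(Q)-v(Q_0):\ Q\ge Q_0,\ v(Q)-v(Q_0)\ge c(Q)\}\,d\mathcal M(v)<\infty. \tag{1}$$

**Lemma 2 (Existence).** *Every menu is weakly dominated, buyer by buyer, by a loss-free tariff. An optimal loss-free tariff exists.*

We write $\Pi^*$ for the optimal profit. It is often convenient to measure a purchase by its *budget* $B=C(Q)$, the cost of its tokens, and to write $t(B)\triangleq T(B^{1/\beta})$ and $V(B)\triangleq v(B^{1/\beta})$.

**Notation.** "Increasing" and "concave" are meant weakly, and $x^+=\max\{x,0\}$. Proofs are in Appendix A.

## 3 Anchors and Brackets

Let $\hat T$ be the convex envelope of $T$, as a function of quality.

**Definition 1 (Anchors and Brackets).** A quality $Q$ is an *anchor* if $T(Q)=\hat T(Q)$, with the value $\infty$ allowed. The set $A$ of anchors is closed. A *bracket* is the closure $[a,b]$ of a component of its complement.

Brackets are bounded, and $\hat T$ is finite and affine on each of them. Standard buyers choose only anchors. The interior of a bracket serves buyers whose values are more concave.

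For a price schedule $S$ on $[a,b]$, consider the incremental profit when every buyer must choose within that interval:
$$G(S)\triangleq\int\max\Big\{S(Q)-S(a)-C(Q)+C(a):\ Q\in\arg\max_{[a,b]}(v-S)\Big\}\,d\mathcal M(v).$$
Also define the demand-profile profit from the marginal unit at $Q$:
$$\rho(Q)\triangleq\sup_{\tau\ge C'(Q)}\big(\tau-C'(Q)\big)\,\mathcal M\{v:v'_+(Q)\ge\tau\}.$$

**Lemma 3 (Decomposition).** *If a buyer chooses $Q^*$, then the point of each bracket nearest to $Q^*$ is optimal for him within that bracket. For every loss-free tariff,*
$$\Pi(T)\le\int_A\rho(Q)\,dQ+\sum_{[a,b]}G\big(T|_{[a,b]}\big). \tag{2}$$

A buyer's net payoff $v-T$ may have many local maxima. But it lies below the concave function $v-\hat T$ and agrees with it at anchors. The anchors are the same for all buyers, so the decomposition needs no ordering of types.

## 4 Geometric Tiers

### 4.1 Optimal Tariff

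A buyer's *size* $s$ is the budget he would purchase at marginal cost. His value of a budget can be written as $sV(B/s)$, where $V$ has size one. We call $V$ his *shape*. It records the composition of his tasks. Buyers whose size is below the free allowance never leave it under a loss-free tariff, so we omit them.

**Assumption 1 (Pareto Sizes).** The free allowance is strictly positive and normalized to $Q_0=1$. For $s\ge1$, the mass of buyers with size above $s$ is $s^{-\alpha}$, where $\alpha>1$. Shape is independent of size and has an arbitrary distribution $\mu$ with $\mathbb E_\mu[V(1)]<\infty$.

Assumption 1 is maintained throughout this section, and it implies (1). A *linear tariff* is $t(B)=p(B-1)$. Let $D_V(p)$ maximize $V(B)-pB$ over $B\ge0$. For $p\ge1$, the linear tariff earns $R(p)/(\alpha-1)$, where
$$R(p)\triangleq(p-1)\,\mathbb E_\mu\big[D_V(p)^\alpha\big].$$
Let $p^*>1$ be a maximizer of $R$.

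**Definition 2 (Geometric Ladder).** A finite-valued tariff is a *geometric ladder* with ratio $\lambda>1$ if its anchors are exactly the budgets $1,\lambda,\lambda^2,\dots$, called *tiers*, and
$$t(\lambda B)=t(\lambda)+\lambda\,t(B)\qquad\text{for all }B\ge1. \tag{3}$$

In a ladder, the marginal price at $\lambda B$ equals the marginal price at $B$. Tier $n$ costs $p(\lambda^n-1)$, where $p=t(\lambda)/(\lambda-1)$. Any bracket $[a,b]$ of any tariff *generates* a ladder: rescale it to $S(Q)=a^{-\beta}(T(aQ)-T(a))$ on $[1,b/a]$ and extend by (3).

**Proposition 1 (Linear or Ladder).** *Let Assumption 1 hold.*

1. *Some optimal tariff is linear or a geometric ladder.*
2. *Suppose that no linear tariff is optimal. Then there is $\lambda_0>1$ such that the anchors of every optimal loss-free tariff form an infinite sequence of budgets $1=B_0<B_1<\cdots$ with $B_{n+1}\ge\lambda_0B_n$. Each of its brackets generates an optimal ladder. No tariff that is concave in the budget is optimal, and hence no menu of two-part tariffs on the budget is optimal.*

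The proof bounds the profit of any loss-free tariff by a weighted average of the best linear profit and the profits of the ladders that its brackets generate. The key step is that a bracket can be repeated without one copy undermining another. Each copy has a steeper chord than the last, so every junction is an anchor.

The population has no preferred scale above the free allowance, and sizes are smoothly distributed. Yet in the second case, standard buyers bunch on a discrete set of plans at every scale.

### 4.2 Allowances and Overage

Let a share $1-\delta$ of buyers be standard, with shape $v(Q)=\beta Q$. Their demand elasticity is $\varepsilon\triangleq\beta/(\beta-1)$, and their monopoly markup is $p_S\triangleq\alpha\varepsilon/(\alpha\varepsilon-1)$. Let the remaining share $\delta\in(0,1)$ be capped, with shape $v(Q)=\bar p\beta\min\{Q,1\}$. A capped buyer demands exactly his size at any markup up to $\bar p$. Define
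$$\chi(\lambda)\triangleq\frac{\lambda-1}{\beta(\lambda^{1/\beta}-1)}.$$

**Proposition 2 (Explicit Ladder).** *In this market, let $\bar p>p_S$. No linear tariff is optimal if $p^*<\bar p$, which holds whenever*
$$\frac{\delta}{1-\delta}<\bar p^{-\alpha\varepsilon}\big(\alpha\varepsilon(1-1/\bar p)-1\big). \tag{4}$$
*If no linear tariff is optimal, then an optimal tariff is*
$$t(B)=\min_{n\ge0}\big\{p(\lambda^n-1)+\bar p\,(B-\lambda^n)^+\big\}, \tag{5}$$
*where $(\lambda,p)$ maximizes, over $\lambda>1$ and $1\le p\le\bar p/\chi(\lambda)$, the profit*
$$\frac{(1-\delta)(p-1)(\lambda-1)\big(p\chi(\lambda)\big)^{-\alpha\varepsilon}+\dfrac{\delta\bar p}{\alpha-1}\Big[1-\big(1+p(\lambda-1)/\bar p\big)^{1-\alpha}\Big]}{1-\lambda^{1-\alpha}}-\frac{\delta}{\alpha-1}. \tag{6}$$

Tariff (5) is a menu of three-part tariffs. Plan $n$ has a fee, an allowance $\lambda^n$, and an overage rate $\bar p$ that is common to all plans. The right side of (4) is strictly positive, so an arbitrarily small share of capped buyers overturns linear pricing.

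For an illustration, let $\alpha=\beta=2$ and $\bar p=3$, with two capped buyers per hundred standard buyers. Evaluating (6), plans that double in size, with $p=1.36$, earn about 3.7 percent more than the best linear tariff.

### 4.3 Smooth Technologies

Tiers do not require a kink in values. Suppose that there are finitely many shapes, with probabilities $\mu_j$. Let each demand $D_j$ be twice continuously differentiable near $p^*$, with elasticity $\varepsilon_j\triangleq-p^*D_j'(p^*)/D_j(p^*)>0$. Write $R_j(p)\triangleq(p-1)D_j(p)^\alpha$.

**Proposition 3 (Test for Tiers).** *In this market, no linear tariff is optimal if, for some $\kappa>0$,*
$$\sum_j\mu_j\big[2\alpha\kappa_jR_j'(p^*)+\kappa_j^2\,p^*R_j''(p^*)\big]>0,\qquad\kappa_j\triangleq\min\{\kappa,1/\varepsilon_j\}. \tag{7}$$

The test uses a marginal price that falls at rate $\kappa$ within each step and then jumps back up. This shifts charges toward the early units of the step, which more buyers purchase. Inelastic buyers bear the full shift. Elastic buyers skip to the ends of the step and bear only part of it. If nobody skips, the left side of (7) is $\kappa^2p^*R''(p^*)\le0$.

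Now let $h_i(g)=w_ig^{\gamma_j}$ for buyers in class $j$, with $\gamma_j\in(0,1]$. Then $D_j(p)=p^{-\varepsilon_j}$, where $\varepsilon_j=1/(1-\gamma_j/\beta)$. Let $\bar\varepsilon$ be the mean elasticity under the weights $\nu_j\propto\mu_j(p^*)^{-\alpha\varepsilon_j}$. These are the class shares among paying buyers at the markup $p^*$.

**Proposition 4 (Heterogeneous Returns to Scale).** *With finitely many such classes:*

1. *If $\varepsilon_{\max}-\bar\varepsilon\le\varepsilon_{\min}-1$, then a linear tariff is optimal.*
2. *If there are two classes, with $\varepsilon_1<\varepsilon_2$, and*
$$(\bar\varepsilon-\varepsilon_1)(\varepsilon_2-\bar\varepsilon)>\Big(1-\frac1{\alpha\varepsilon_2}\Big)\,\varepsilon_1\Big(2\bar\varepsilon-\varepsilon_1-\frac1\alpha\Big), \tag{8}$$
*then a geometric ladder is optimal and no linear tariff is.*

The left side of (8) is the variance of the elasticity. The appendix verifies (8) in an example with $\alpha=2$ and returns to scale $\gamma_j/\beta$ equal to $1/3$ and $6/7$.

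## 5 Finite Menus

The Pareto distribution is responsible for geometric spacing. Discreteness arises without it.

**Assumption 2 (Standard and Capped Buyers).** A unit mass of buyers have $v(Q)=\theta Q$, where $\theta$ has a continuous, strictly increasing distribution function $F$ on $[0,\bar\theta]$. A finite mass of buyers have $v(Q)=w\min\{Q,k\}$, with a common $w$. Their caps are distributed on $[Q_0,\bar k]$, where $\bar k>Q_0$, according to a measure $H$ with density at least $\delta>0$. Finally,
$$\bar\theta\le C'(\bar k)<w,\qquad M\triangleq\sup_{(Q_0,\bar k]}C''<\infty .$$

Thus caps span the efficient purchases of standard buyers, and capped tasks are worth finishing. The bound on $C''$ holds if $Q_0>0$ or $\beta\ge2$. We impose no condition on virtual values. Let $\theta_0\in(0,\bar\theta)$ maximize $\theta(1-F(\theta))$, and set $\psi\triangleq\theta_0(1-\bar\theta/w)>0$.

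**Proposition 5 (Finitely Many Plans).** *Let Assumption 2 hold. For every optimal loss-free tariff there are plans $(Q_n,t_n)_{n=0}^N$, beginning with the free plan $(Q_0,0)$, such that*
$$N\le2+\frac{M}{2\delta\psi}.$$
*Almost every standard buyer chooses one of these plans. Almost every capped buyer purchases his cap $k$ and pays*
$$\min_{0\le n\le N}\big\{t_n+w(k-Q_n)^+\big\}.$$
*In particular, a finite menu of three-part tariffs in quality, with common overage rate $w$, is optimal.*

Suppose that the provider removes all plans in an interval of length $\ell$. Capped buyers in that interval have mass of order $\delta\ell$, and they pay an additional amount of order $\ell$. Each displaced standard buyer costs the provider only an amount of order $\ell^2$. The interval's plans are therefore worth keeping only if they attract a mass of standard buyers of order $\delta$, however short the interval is.

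## 6 Tiers in Practice

BBS (Section 6) document several menus that we can compare with these results. Copilot's allowances of 50, 300, and 1,500 requests grow by factors of six and five, and overage costs four cents per request. This is the format of (5): a free allowance, roughly geometric tiers, and one overage rate. Anthropic's entry plan offers five times the free allowance, and its higher plans multiply usage by a further five and four. Metered API access has the linear form, the other case of Proposition 1.

The match is qualitative. An exact ladder charges the same price per additional token on every step, whereas these menus give discounts on higher steps. That prediction depends on the Pareto assumption and is not part of Proposition 5.

## 7 Conclusion

When tasks differ in how their value responds to performance, the scalar type disappears, but the provider's problem keeps a usable structure. With Pareto sizes and a free allowance, the problem reduces to choosing one markup or designing one bracket. With capped buyers as in Assumption 2, it reduces to finitely many plans with overage charges.

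Several questions remain. We determine the prices inside a bracket only in markets of standard and capped buyers, and the two conditions of Proposition 4 are not exhaustive. We do not allow lotteries. All tasks also use the same mix of token classes. If the mix varied across tasks, the allocation would become multidimensional as well, and anchors would no longer separate buyers' choices.

## Appendix A: Proofs

**Proof of Lemma 1.** The function $\Psi^{1/\sigma}$ is increasing, quasiconcave, and homogeneous of degree one, hence concave. By Jensen's inequality, any feasible performance profile $q=(q_i)$ satisfies $\|q\|_{1/\sigma}\le Q$. Conversely, for $Q>0$, any such profile is produced by $x_i=(q_i/Q)^{1/\sigma}X$. Thus
$$v_h(Q)=\sup\Big\{\int_0^1h_i(q_i)\,di:\ q\ge0,\ \|q\|_{1/\sigma}\le Q\Big\}.$$
This is increasing, and it is concave because the constraint is jointly convex in $(q,Q)$. The inequality $h_i(q_i)\le h_i(Q)(1+q_i/Q)$ gives $v_h(Q)\le2\int h_i(Q)\,di$. So $v_h$ is finite and continuous at zero. If $h_i=v$ for all $i$, Jensen's inequality gives $v_h=v$. The cost formula follows because $\Psi\Phi$ is homogeneous of degree $1/\beta$. ∎

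**Proof of Lemma 2.** Supply each quality at least cost, and delete all items priced below $c(Q)$. Add all items with lower quality or higher price than a remaining item, and take the closure. The result is the epigraph of a loss-free tariff. A buyer whose choice survived still finds it optimal. Every other buyer generated a loss before and does not now.

Take a maximizing sequence of loss-free tariffs. A subsequence of their epigraphs converges in the Painlevé–Kuratowski sense (Rockafellar and Wets, 1998, Theorem 4.18). The limit is the epigraph of a loss-free tariff $T$. Buyer $v$'s choices lie in the compact set $\{(Q,t):c(Q)\le t\le v(Q)-v(Q_0)\}$, and each of their limit points is optimal for him under $T$. His contribution to profit is therefore upper semicontinuous along the subsequence. By (1) and the reverse Fatou lemma, $T$ is optimal. ∎

**Proof of Lemma 3.** Since $T$ is lower semicontinuous and superlinear, every finite point of the graph of $\hat T$ is a convex combination of at most two points of the graph of $T$ (Rockafellar and Wets, 1998, Corollary 3.47). Each non-anchor thus lies strictly between two anchors between which $\hat T$ is finite and affine. There $T-\hat T$ is lower semicontinuous, so the non-anchors form an open set. This verifies the properties of anchors and brackets stated in the text.

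Let $u=v-T$ and $\hat u=v-\hat T$. If $a$ is an anchor and $Q\le a\le Q'$, concavity of $\hat u$ gives
$$u(a)=\hat u(a)\ge\min\{\hat u(Q),\hat u(Q')\}\ge\min\{u(Q),u(Q')\}.$$
Taking one of $Q,Q'$ to be $Q^*$ proves the first claim.

Let $m=T-c$, and let $Q^*_{ab}$ be the point of $[a,b]$ nearest to $Q^*$. Absolute continuity of $\hat T$ on $[Q_0,Q^*]$ gives
$$m(Q^*)=\int_{A\cap[Q_0,Q^*]}(\hat T'-C')\,dQ+\sum_{[a,b]}\big(m(Q^*_{ab})-m(a)\big).$$
The absolute values on the right total at most $T(Q^*)+c(Q^*)$. By (1), we may integrate over buyers term by term. By the first claim, each bracket contributes at most $G(T|_{[a,b]})$. For almost every anchor $Q$, a buyer with $Q^*>Q$ has
$$v(Q^*)-v(Q)\ge T(Q^*)-T(Q)\ge\hat T'(Q)(Q^*-Q),$$
and hence $v'_+(Q)\ge\hat T'(Q)$. The contribution at $Q$ is therefore at most $\rho(Q)$ if $\hat T'(Q)\ge C'(Q)$, and at most zero otherwise. ∎

**Preliminaries for Section 4.** Write $v_s(Q)=s\,v(Qs^{-1/\beta})$ for the buyer with shape $v$ and size $s$. It is convenient to extend the size density $\alpha s^{-\alpha-1}$ to all $s>0$. The added buyers yield zero under a loss-free tariff and at most zero under any tariff. From now on, $G$ and $\rho$ refer to the extended population, while $\Pi$ refers to the original one.

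We first check integrability. Suppose that $Q>1$ and $v_s(Q)-v_s(1)\ge\eta c(Q)$. The function $v_s$ has supergradient $\beta s^{1-1/\beta}$ at $s^{1/\beta}$. If $s\le1$, this forces $s^{1-1/\beta}\ge\eta$. For any $s$, Young's inequality gives a constant $K_\eta$ such that
$$v_s(Q)\le sV(1)+\beta s^{1-1/\beta}Q\le s\big(V(1)+K_\eta\big)+\tfrac\eta2Q^\beta .$$
Since $\eta Q^\beta\le v_s(Q)+\eta$, we obtain $v_s(Q)\le2s(V(1)+K_\eta)+\eta$. Thus (1) holds for the extended population, and payments and costs are integrable under every tariff.

For $p\ge1$, the mass of buyers with $v'_+(Q)\ge pC'(Q)$ is $\mathbb E_\mu[D_V(p)^\alpha]B^{-\alpha}$. This gives the formula for linear profit, and
$$\rho(Q)\,dQ=R(p^*)B^{-\alpha}\,dB. \tag{9}$$
The maximizer $p^*$ exists. Indeed, $D_V$ is continuous, $D_V(1)=1$, and $pD_V(p)^\alpha\le V(1)D_V(p)^{\alpha-1}\le V(1)$. By dominated convergence, $R$ is continuous, strictly positive just above one, and vanishes at infinity.

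**Lemma 4 (Repetition).** *Let $S$ on $[1,L]$ be finite, increasing, lower semicontinuous, and weakly above its chord, with $S(1)=0<S(L)$. Set $\lambda=L^\beta$ and $p=S(L)/(\lambda-1)$. The extension $T^S$ of $S$ by (3) is a tariff, and*
$$p(B-1)\le t^S(B)\le p(\lambda B-1),\qquad G(S)\le(1-\lambda^{1-\alpha})\,\Pi(T^S). \tag{10}$$

*Proof.* On step $n$, the interval $[L^n,L^{n+1}]$, the chord of $T^S$ has slope $L^{n(\beta-1)}S(L)/(L-1)$. These slopes strictly increase. The convex envelope is therefore the polygon through the points $(L^n,pc(L^n))$, with a strict kink at each $n\ge1$. The bounds on $t^S$ follow from convexity of $c$ and monotonicity of $S$.

Fix a buyer. Let $Q^{(n)}$ be his choice when confined to step $n$, and let $\pi_n$ be the resulting incremental profit. Let $n^*$ be the first step with $Q^{(n)}<L^{n+1}$, which exists because $u\to-\infty$. Then
$$\hat u(Q^{(n^*)})\ge u(Q^{(n^*)})\ge u(L^{n^*+1})=\hat u(L^{n^*+1}).$$
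Because of the kink, $\hat u$ is strictly decreasing beyond $L^{n^*+1}$. On every later step, the left endpoint is thus his unique choice. On every earlier step, he chooses the right endpoint. It follows that $Q^{(n^*)}$ is globally optimal and yields profit $\sum_n\pi_n$. Also, $\sum_n|\pi_n|$ is at most his payment plus cost at $Q^{(n^*)}$, which is integrable.

A buyer of size $s$ faces on step $n$ the same problem as a buyer of size $s/\lambda^n$ on step zero, with all payoffs multiplied by $\lambda^n$. So $\pi_n$ integrates to $\lambda^{n(1-\alpha)}G(S)$. Summing over $n$, and dropping the added buyers, gives (10). ∎

**Proof of Proposition 1.** Let $T$ be an optimal loss-free tariff. Let $\omega$ be the probability measure $(\alpha-1)B^{-\alpha}dB$ on budgets, which we also apply to the corresponding qualities. Set $\Pi_{\rm lin}=R(p^*)/(\alpha-1)$.

If a bracket $[a,b]$ rescales to $S$, the scaling argument above and Lemma 4 give
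$$G(T|_{[a,b]})=a^{\beta(1-\alpha)}G(S)\le\omega([a,b])\,\Pi(T^S).$$
Here $T^S$ is a ladder, since $S$ lies strictly above its chord in the interior. By (2) and (9),
$$\Pi^*\le\omega(A)\,\Pi_{\rm lin}+\sum_{[a,b]}\omega([a,b])\,\Pi(T^S)\le\Pi^*. \tag{11}$$
The weights sum to one, so every term with strictly positive weight attains $\Pi^*$. This proves part 1. It also shows that every bracket generates an optimal ladder and satisfies
$$G(S)=(1-\lambda^{1-\alpha})\Pi^*. \tag{12}$$

Suppose now that $\Pi_{\rm lin}<\Pi^*$. By (11), $A$ has measure zero. We claim that the ratios of optimal ladders are bounded away from one. Otherwise there are optimal ladders with $\lambda_j\to1$ and $p_j\to p\in[0,\infty]$. Fix a buyer and apply the price bounds in (10).

- If $1<p<\infty$, the tariffs converge locally uniformly to $pc$, and his choices remain bounded. Since $v-pc$ has a unique maximizer, the profit he yields converges to its value under that linear tariff.
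- If $p\le1$, any choice that yields a profit lies in a fixed compact set. On that set, the margin is at most $o(1)$.
- If $p=\infty$, his choice tends to $Q_0$, so his payment tends to zero.

Profit from each buyer is bounded above by his efficient surplus. The reverse Fatou lemma gives $\Pi^*\le\Pi_{\rm lin}$, a contradiction.

All brackets therefore have budget ratio at least some $\lambda_0>1$, so a compact interval meets finitely many of them. Since $A$ is null and brackets are bounded, $A$ is an infinite sequence as claimed.

Finally, suppose that $t$ is concave and optimal. If it is loss-free, then at each interior anchor
$$T'_+\le T'_-\le\hat T'_-\le\hat T'_+\le T'_+ .$$
The polygon $\hat T$ then has no kinks and is affine, which contradicts $\hat T\ge c$. If it is not loss-free, concavity implies that all large budgets are priced below cost. Sufficiently large buyers purchase such budgets, so the deletion in Lemma 2 strictly raises profit. ∎

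**Proof of Proposition 2.** *Profit of (5).* For $1\le p\le\bar p/\chi(\lambda)$, tariff (5) lies weakly above its chord on each step. A standard buyer of size $s$ has marginal value $\beta s^{1/\varepsilon}$. Ties aside, he climbs step $n$ exactly when $s>\lambda^n(p\chi(\lambda))^\varepsilon$, which yields $(p-1)(\lambda-1)\lambda^n$.

A capped buyer of size $s$ has cap $k=s^{1/\beta}$ and marginal value $\theta(k)\triangleq\bar pC'(k)$ below the cap. He purchases $B=s$. Profit per capped buyer is therefore $\int_1^\infty(t'(B)-1)B^{-\alpha}dB$. Summing over steps gives (6).

*Linear tariffs.* Here
$$R(p)=(p-1)\big[(1-\delta)p^{-\alpha\varepsilon}+\delta\min\{1,(\bar p/p)^{\alpha\varepsilon}\}\big].$$
This decreases on $[\bar p,\infty)$, and (4) says that $R'_-(\bar p)<0$. Hence (4) implies $p^*<\bar p$. In that case $(1+\ell,p^*)$ is feasible for small $\ell>0$. Since $\chi(1+\ell)=1+\ell/(2\varepsilon)+O(\ell^2)$, expression (6) equals
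$$\frac{R(p^*)+\frac12\delta\alpha p^*(1-p^*/\bar p)\,\ell}{\alpha-1}+O(\ell^2)>\Pi_{\rm lin}.$$

*Optimal bracket.* Suppose that no linear tariff is optimal. Let $S$ on $[1,L]$ be the first bracket of an optimal loss-free tariff. Let $\tau$ be its chord slope, and note that $p=S(L)/(\lambda-1)\ge1$. Define
$$S^*(Q)\triangleq\min\Big\{S(L),\ \int_1^Q\max\{\tau,\theta(y)\}\,dy\Big\}.$$
This has the same chord as $S$ and lies weakly above it. Let $k_0$ be the point of $[1,L]$ nearest to the solution of $\theta(k)=\tau$. Let $k_1\in[k_0,L]$ be the first point at which $S^*$ reaches $S(L)$. We show that $G(S^*)\ge G(S)$.

Almost all standard buyers, and almost all capped buyers with $k\notin(k_0,L)$, choose the same endpoint under both schedules. A capped buyer with $k\in(k_0,L)$ chooses $k$ under $S^*$. Under $S$, he chooses some $Q(k)\le k$ and obtains rent $U(k)\ge0$.

If $k\ge k_1$, the option to buy $L$ gives him at least the rent he obtains under $S^*$. Since $S^*$ also gives him the efficient quality, it earns weakly more from him.

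For $k\in(k_0,k_1)$, imitation gives $U(k')-U(k)\ge(\theta(k')-\theta(k))(Q(k)-1)$ when $k'>k$. Hence $U$ is increasing and
$$U(k)\ge\int_{k_0}^k\theta'(y)(Q(y)-1)\,dy .$$
The corresponding relation under $S^*$ is an equality. Caps have density $f(k)=\alpha\beta k^{-\alpha\beta-1}$. Profit from these buyers is thus at most $\int_{k_0}^{k_1}[\varphi(k)(Q(k)-1)-c(Q(k))]f(k)\,dk$, where
$$\varphi(k)=\theta(k)-\theta'(k)\frac{k^{-\alpha\beta}-k_1^{-\alpha\beta}}{f(k)}\ge\frac{\bar p}{p_S}C'(k)\ge C'(k).$$
The integrand is maximized over $Q(k)\le k$ at $Q(k)=k$, and $S^*$ attains this bound.

By (12) and Lemma 4, $T^{S^*}$ is optimal. It is loss-free because $p\ge1$. If $k_0>1$, its anchors contain $[1,k_0]$, contrary to Proposition 1. Thus $k_0=1$, which means $p\chi(\lambda)\le\bar p$, and $T^{S^*}$ has the form (5). ∎

**Proof of Proposition 3.** Since (7) is strict, we may assume that $\kappa\varepsilon_j\ne1$ for every $j$. Let $\lambda=1+\ell$ and $B_m=1+\ell/2$. Consider the tariff with marginal price
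$$P(B)=p^*\big(1-\kappa(B-B_m)\big)\ \text{ on }[1,\lambda),\qquad P(\lambda B)=P(B).$$
It is loss-free for small $\ell$. For each class we construct an effective price $P_j$, with the same periodicity, and an increasing cutoff size $s_j(B)=B/D_j(P_j(B))$.

If $\kappa\varepsilon_j<1$, take $P_j=P$. The logarithmic derivative of $s_j$ on $(1,\lambda)$ is $1-\kappa\varepsilon_j+o(1)>0$, and $s_j$ jumps up at each $\lambda^n$.

If $\kappa\varepsilon_j>1$, take $P_j(B)=V_j'(B/\bar s)$ on $[1,\lambda)$. By the intermediate value theorem, we can choose $\bar s\in[1/D_j(p^*),\lambda/D_j(p^*)]$ so that $\int_1^\lambda P_j=p^*\ell$. Then $s_j=\lambda^n\bar s$ on step $n$, and $P_j'=-p^*/\varepsilon_j+O(\ell)$ on $(1,\lambda)$. Thus $P-P_j$ is decreasing on each step and integrates to zero. The schedule $\int_1^BP_j$ therefore lies weakly below the actual tariff and agrees with it at every $\lambda^n$.

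Facing the prices $P_j$, almost every buyer of size $s$ purchases exactly the units with $s_j(B)<s$. In the second case this purchase is some $\lambda^n$, so it is also his unique choice under the actual tariff. Profit per buyer in class $j$ is therefore
$$\int_1^\infty(P_j-1)s_j^{-\alpha}\,dB=\frac1{1-\lambda^{1-\alpha}}\int_1^\lambda R_j(P_j(B))B^{-\alpha}\,dB .$$
In both cases, $P_j-p^*=-\kappa_jp^*(B-B_m)+O(\ell^2)$ on $[1,\lambda)$, and its integral there is exactly zero. Taylor expansion gives
$$\int_1^\lambda\big[R_j(P_j)-R_j(p^*)\big]B^{-\alpha}dB=\frac{p^*\ell^3}{24}\big[2\alpha\kappa_jR_j'(p^*)+\kappa_j^2p^*R_j''(p^*)\big]+o(\ell^3).$$
Under (7), the tariff earns more than $\Pi_{\rm lin}$ for small $\ell$. ∎

**Proof of Proposition 4.** The first-order condition for $p^*$ is $1/p^*=1-1/(\alpha\bar\varepsilon)$.

*Part 1.* Fix a loss-free tariff and use the extended population. Index a buyer in class $j$ by $x=s(p^*)^{-\varepsilon_j}$. Up to a common factor, the population has density $\nu_j\alpha x^{-\alpha-1}$. Write $\langle f\rangle=\int_0^\infty f(x)\alpha x^{-\alpha-1}dx$ and $r_j=1-1/\varepsilon_j$. The buyer's value above the free allowance is
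$$y_j(x,B)=p^*x^{1/\varepsilon_j}(B^{r_j}-1)/r_j .$$
Let $B_j(x)$ be his choice and $U_j(x)$ his rent. The envelope theorem gives $\langle U_j\rangle=\langle y_j(x,B_j)\rangle/(\alpha\varepsilon_j)$.

Let $\xi_i$ be probability weights proportional to $\nu_i(\bar\varepsilon-\varepsilon_i)^+$. (If all elasticities coincide, any weights will do.) Then
$$\sum_j\nu_j\langle U_j\rangle=\sum_j\nu_j\frac{\langle y_j(x,B_j)\rangle}{\alpha\bar\varepsilon}+\sum_{i,j}\nu_j\xi_i\Big(\frac{\varepsilon_j}{\bar\varepsilon}-1\Big)^+\langle U_i-U_j\rangle .$$
Incentive compatibility requires $U_i(x)-U_j(x)\ge y_i(x,B_j)-y_j(x,B_j)$. This is an equality under the linear tariff, where all classes choose $\max\{x,1\}$. Profit is therefore at most
$$\sum_{i,j}\nu_j\xi_i\big\langle x\,[J_{ij}(B_j/x)-J_{ij}(1/x)]\big\rangle,$$
with equality for the linear tariff, where
$$J_{ij}(z)=(1+m_j)\frac{z^{r_j}}{r_j}-m_j\frac{z^{r_i}}{r_i}-z,\qquad m_j=\frac{(\varepsilon_j-\bar\varepsilon)^+}{\bar\varepsilon-1/\alpha}.$$
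It suffices to show that $J_{ij}$ is maximized at $z=1$ and decreases thereafter. This is clear if $m_j=0$. If $m_j>0$ and $\xi_i>0$, the hypothesis gives
$$\frac{1+m_j}{m_j}=\frac{\varepsilon_j-1/\alpha}{\varepsilon_j-\bar\varepsilon}\ge\frac{\varepsilon_j-1}{\varepsilon_i-1}>\frac{\varepsilon_j}{\varepsilon_i}. \tag{13}$$
In the variable $\zeta=z^{-1/\varepsilon_j}$, we have $J_{ij}'(z)=(1+m_j)\zeta-m_j\zeta^{\varepsilon_j/\varepsilon_i}-1$. This is strictly concave in $\zeta$ and vanishes at $\zeta=1$, where its slope is strictly positive by (13). So $J_{ij}$ first falls, then rises until $z=1$, and then falls. Finally, (13) gives
$$J_{ij}(1)=\frac{1+m_j}{\varepsilon_j-1}-\frac{m_j}{\varepsilon_i-1}\ge0=J_{ij}(0).$$

*Part 2.* For power demands, the left side of (7) is a strictly positive multiple of
$$\sum_j\nu_j\big[2\kappa_j(\bar\varepsilon-\varepsilon_j)-\kappa_j^2\varepsilon_j(2\bar\varepsilon-\varepsilon_j-1/\alpha)\big].$$
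Take $\kappa=(\bar\varepsilon-\varepsilon_1)/[\varepsilon_1(2\bar\varepsilon-\varepsilon_1-1/\alpha)]<1/\varepsilon_1$. Condition (8) reads $\kappa(\varepsilon_2-\bar\varepsilon)>1-1/(\alpha\varepsilon_2)$, which implies $\kappa>1/\varepsilon_2$. Since $\nu_1(\bar\varepsilon-\varepsilon_1)=\nu_2(\varepsilon_2-\bar\varepsilon)$, the sum equals
$$\nu_2\big[\kappa(\varepsilon_2-\bar\varepsilon)-1+1/(\alpha\varepsilon_2)\big]>0 .$$
Propositions 3 and 1 give the result.

*Example.* Let $\alpha=2$, $\varepsilon_1=3/2$, and $\varepsilon_2=7$, which is possible when $\sigma+\hat\sigma\ge6/7$. Choose $\mu$ so that $\nu_1=8/11$ at $p=6/5$. Then $\bar\varepsilon=3$, and $6/5$ is a critical point of $R$. At any critical point with mean elasticity $e$, the sign of $R''$ is that of
$$(e-\varepsilon_1)(\varepsilon_2-e)-e(e-1/\alpha)=-2e^2+9e-21/2<0 .$$
The critical point is therefore unique, and $p^*=6/5$. Condition (8) reads $6>39/7$. ∎

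**Proof of Proposition 5.** *Step 1: reduction to cutoffs.* A *cutoff schedule* is an increasing function $\tau:(Q_0,\bar Q)\to[0,\bar\theta)$, for some finite $\bar Q\ge Q_0$. Let $P(Q)=\int_{Q_0}^Q\tau$. Let $E$ be the closed set obtained from $[Q_0,\bar Q]$ by removing all open intervals on which $\tau$ is constant. Define
$$T_\tau(Q)\triangleq\min_{e\in E}\{P(e)+w(Q-e)^+\}.$$
Since $0\le\tau<w$, the minimum is attained at the nearest point of $E$ to the left or to the right of $Q$. The schedule $T_\tau$ is increasing and $w$-Lipschitz. It lies weakly above $P$, agrees with $P$ on $E$, and has slope $w$ beyond $\bar Q$.

Under $T_\tau$, almost every standard buyer purchases exactly the units with $\tau(Q)<\theta$, and so selects a point of $E$. Every capped buyer finds his cap optimal. Thus
$$J(\tau)\triangleq\int_{Q_0}^{\bar Q}(\tau-C')(1-F(\tau))\,dQ+\int\big(T_\tau(k)-c(k)\big)\,dH(k)\le\Pi^*. \tag{14}$$

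Now let $T$ be an optimal loss-free tariff. Let $\bar Q$ be the smallest maximizer of $\bar\theta Q-\hat T(Q)$, and let $\tau=\hat T'_+$ on $(Q_0,\bar Q)$. Every point of $E$ is an anchor, and profit from standard buyers is the first term of (14).

A capped buyer can choose any point of $E$, so his rent is at least $w(k-Q_0)-T_\tau(k)$. Surplus from serving him is at most $w(k-Q_0)-c(k)$, with equality only at quality $k$. Hence $\Pi(T)\le J(\tau)$. It follows that $\tau$ maximizes $J$, and that almost every capped buyer purchases $k$ and pays $T_\tau(k)$. It remains to count the points of $E$.

*Step 2: the ends of the schedule.* We have $\tau\ge\theta_0$. Otherwise, replace $\tau$ by $\max\{\tau,\theta_0\}$. This weakly raises revenue from standard buyers and strictly lowers their cost. It also raises $P$ and shrinks $E$, so it weakly raises $T_\tau$.

In addition, $E$ has at most one point in $[\bar k,\infty)$. If $e\in E$ and $\bar k\le e<\bar Q$, truncating the schedule at $e$ leaves $T_\tau$ unchanged on $[Q_0,\bar k]$. It removes a strictly negative part of the first term of (14), because $\tau<\bar\theta\le C'(\bar k)$.

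*Step 3: random pooling.* Take $a<b\le\bar k$ in $E$ such that $E$ meets $(a,b)$. Let $\ell=b-a$, and let $\Delta$ be the mass of standard buyers whose purchase lies in $(a,b)$. We show that
$$\Delta\ge2\delta\psi/M. \tag{15}$$
Let $n(y)$ be the length of the gap of $E$ that contains $y$, with $n(y)=0$ on $E$. Set $W=\int_a^b(\ell-n(y))\,dy$. If $a+x\in E\cap(a,b)$, no gap crosses $a+x$, so
$$W\ge2x(\ell-x)>0. \tag{16}$$
Draw $Y$ uniformly from $(a,b)$ and replace $\tau$ on $(a,b)$ by the constant $\tau(Y)$. Every realization is a cutoff schedule, so the expected change in $J$ is at most zero.

Expected revenue from standard buyers is unchanged. A buyer who purchased $a+x\in(a,b)$ now purchases $b$ with probability $x/\ell$, and $a$ otherwise. His expected cost rises by at most $Mx(\ell-x)/2$. By (16), expected profit from standard buyers falls by at most $M\Delta W/4$.

Next consider capped buyers. The new set of plans is contained in $E\setminus(a,b)$. Payments are therefore at least $\tilde T(k)$, the schedule computed from all of $E\setminus(a,b)$ at the new prices. For $k\le a$, this equals $T_\tau(k)$. For $k\ge b$, it differs from $T_\tau(k)$ by $\ell\tau(Y)-\int_a^b\tau$, which has mean zero. For $k\in(a,b)$,
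$$\tilde T(k)=P(a)+\min\{w(k-a),\ \ell\tau(Y)\}.$$
Put $\zeta=w(k-a)/\ell$, and let $e\in E\cap[a,b]$ separate $\{\tau\le\zeta\}$ from $\{\tau>\zeta\}$ within $(a,b)$. Then
$$\mathbb E\tilde T(k)=P(e)+\zeta(b-e)\ge P(e)+w(k-e)^+\ge T_\tau(k).$$
The first inequality uses $(k-a)(b-e)\ge(k-e)(b-a)$. So no capped buyer pays less in expectation.

To bound the total gain, compare areas. Over a gap of length $n$ with slope $\tau$, the area between the three-part schedule and its chord is $n^2\tau(1-\tau/w)/2$. The expected new chord on $[a,b]$ is the chord of $P$, which lies weakly above $P$. Therefore
$$\int_a^b\big(\mathbb E\tilde T-T_\tau\big)\,dk\ge\frac12\int_a^b(\ell-n(y))\,\tau(y)\Big(1-\frac{\tau(y)}w\Big)dy\ge\frac{\psi W}2 .$$
The integrand on the left is nonnegative, and $H$ has density at least $\delta$. Expected profit from capped buyers thus rises by at least $\delta\psi W/2$. Optimality requires $\delta\psi W/2\le M\Delta W/4$, which is (15).

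*Step 4: counting.* If $E\cap[Q_0,\bar k]$ were infinite, there would be arbitrarily many disjoint intervals satisfying (15). So this set is finite. Applying (15) to consecutive triples, each of its points other than the first and last attracts a mass of at least $2\delta\psi/M$. There are at most $M/(2\delta\psi)$ such points. The first point is the free plan, and by Step 2 there is at most one plan above $\bar k$. The bound on $N$ follows. ∎

## References

Araujo, A., C. Parra, and S. Vieira (2026): "Monotone Allocations without Single-Crossing: When to Bunch and When to Jump," arXiv:2608.19474.

Armstrong, M. (1996): "Multiproduct Nonlinear Pricing," *Econometrica*, 64, 51–75.

Bagh, A., and H. K. Bhargava (2013): "How to Price Discriminate When Tariff Size Matters," *Marketing Science*, 32, 111–126.

Bergemann, D., A. Bonatti, and A. Smolin (2025): "Menu Pricing of Large Language Models," arXiv:2502.07736, revised version.

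Bergemann, D., Y. Cai, J. Wu, and K. Zabarnyi (2026): "The Near-Optimality of Two-Part Tariffs for Nonlinear Pricing," Cowles Foundation Discussion Paper 2534.

Bergemann, D., T. Heumann, and S. Morris (2022): "Screening with Persuasion," working paper.

Bergemann, D., T. Heumann, and S. Morris (2023): "The Optimality of Constant Mark-Up Pricing," arXiv:2301.13827.

Corrao, R., J. P. Flynn, and K. A. Sastry (2023): "Nonlinear Pricing with Underutilization: A Theory of Multi-Part Tariffs," *American Economic Review*, 113, 836–860.

Fibich, G., R. Klein, O. Koenigsberg, and E. Muller (2017): "Optimal Three-Part Tariff Plans," *Operations Research*, 65, 1177–1189.

Goldman, M. B., H. E. Leland, and D. S. Sibley (1984): "Optimal Nonuniform Prices," *Review of Economic Studies*, 51, 305–319.

Grubb, M. D. (2009): "Selling to Overconfident Consumers," *American Economic Review*, 99, 1770–1807.

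Jacquet, L., and E. Lehmann (2021): "Optimal Income Taxation with Composition Effects," *Journal of the European Economic Association*, 19, 1299–1341.

Mussa, M., and S. Rosen (1978): "Monopoly and Product Quality," *Journal of Economic Theory*, 18, 301–317.

Rochet, J.-C., and P. Choné (1998): "Ironing, Sweeping, and Multidimensional Screening," *Econometrica*, 66, 783–826.

Rockafellar, R. T., and R. J.-B. Wets (1998): *Variational Analysis*, Springer.

Sturm Becko, J., and A. Sztutman (n.d.): "Efficiency Criteria, Income Taxation, and Heterogeneous Elasticities."

Wilson, R. (1993): *Nonlinear Pricing*, Oxford University Press.
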